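# Deciding acceptability with path orderings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Order-acceptability applies the orderings of term rewriting directly to a logic program. To use it, one has to find interargument relations and an ordering on atoms. We give a complete method for this search, for definite programs and recursive path orderings with a total precedence whose least symbols are a zero and a successor. The interargument relations, which must form a model, and the ordering on atoms may be arbitrary, even infinite, unions of intersections of inequalities $v<u$ and $v\le u$. Here $u$ is any term, and only the depth of $v$ is bounded, by a given number $d$. A demand-driven procedure decides whether a proof of this form exists. It halts by Kruskal's tree theorem.

We also determine the complexity of the problem. For every fixed $d$ it is complete, under primitive recursive reductions, for a class at the level of the small Veblen ordinal. In particular, no algorithm for it has a time bound that is provably total in Peano arithmetic. Without the bound $d$ the problem is undecidable.

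## 1 Introduction

A proof method and a procedure for finding proofs are different things, and the second may arrive long after the first. De Schreye and Serebrenik [4] introduced *order-acceptability* to make the orderings of term rewriting available to direct termination analysis of logic programs. They also outlined a demand-driven methodology: start from the decreases that termination requires, turn them into demands on interargument relations, and propagate these demands through the clauses.

This methodology was applied by hand, with no guarantee that it stops or that it finds a proof when there is one. Constraint-based analysers for linear norms [5] and polynomial interpretations [14] search within templates of a fixed shape. Other work returned to transformations into rewrite systems, noting that the general framework is hard to automate [21]. The following program shows what a complete search has to deal with.

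**Example 1.**
$$
\begin{array}{l}
\mathit{add}(0,X,X).\\
\mathit{add}(s(N),X,s(Y))\leftarrow \mathit{add}(N,X,Y).\\
\mathit{loop}(s(X),N)\leftarrow \mathit{loop}(X,s(N)).\\
\mathit{loop}(f(X),N)\leftarrow \mathit{add}(N,X,Y),\ \mathit{add}(N,Y,Z),\ \mathit{loop}(Z,s(N)).
\end{array}
$$
Take the path ordering with $0\prec s\prec f$. For the last clause we need $Z<f(X)$. The relation $\{\mathit{add}(n,y,z)\mid z<f(y)\}$ is valid, but two uses of it do not give this decrease. The relations $z\le s^k(y)$ would give it, but none of them is valid. Their infinite union is both valid and strong enough. □

We call an inequality $v<u$ or $v\le u$ a *$d$-estimate* if $v$ has depth at most $d$. A program is *$d$-acceptable* if it has an order-acceptability proof in which the ordering on atoms and the interargument relations are unions of intersections of $d$-estimates, and the latter relations form a model. For definite programs and the total path orderings of Section 2.2, we show the following.

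- If the path ordering is rigid on the calls, $d$-acceptability implies termination (Theorem 2).
- Given a program, a path ordering and $d$, $d$-acceptability is decidable (Theorem 3). No widening is used, and there is no limit on the number of estimates or on the size of their right-hand sides.
- For every fixed $d\ge0$, the problem is complete, under primitive recursive reductions, for a class $\mathbf V$ at the level of the small Veblen ordinal (Theorem 4).
- Whether a program is $d$-acceptable for some $d$ is undecidable (Theorem 5).

The closest earlier work is that of Padon et al. [16]. They show that inference of invariants is decidable, under effectiveness conditions, when the language of invariants induces a well-quasi-ordering on states. We follow this scheme. Related uses of well-quasi-orderings are gap-order Datalog [19] and limit Datalog over structures with a decidable first-order theory [1]. For path orderings the first-order theory is undecidable in general [3]. The known constraint solvers [2, 15] can check a given quantifier-free relation, but do not search for one. Our main task is therefore to handle infinite unions and intersections effectively.

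For comparison, the existence of polyhedral invariants is undecidable [13], and the verification problems for priority channel systems are complete at the much smaller ordinal $\varepsilon_0$ [10]. Combinatorial problems complete at large proof-theoretic ordinals were announced by Friedman [8].

After some preliminaries, we define $d$-acceptability in Section 3 and decide it in Section 4. Section 5 determines its complexity. Section 6 gives further examples and a comparison with the transformational approach.

## 2 Preliminaries

### 2.1 Logic programs

All programs are definite, and LD-derivations use the leftmost selection rule. The predicate of an atom $A$ is $\mathit{rel}(A)$, and $p\simeq q$ means that $p$ and $q$ are equal or mutually recursive. For a set $S$ of atomic queries, $\mathit{Call}(P,S)$ consists of the variants of the atoms selected in LD-derivations of these queries.

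**Theorem 1 ([4]).** *$P$ LD-terminates for all queries in $S$ if and only if there is a well-founded quasi-ordering on atoms with the following property. Let $A\in \mathit{Call}(P,S)$, let $H\leftarrow B_1,\dots,B_m$ be a clause with $\theta=\mathrm{mgu}(A,H)$, let $\mathit{rel}(B_i)\simeq \mathit{rel}(A)$, and let $\sigma$ be a computed answer for $(B_1,\dots,B_{i-1})\theta$. Then $A$ is strictly greater than $B_i\theta\sigma$.*

### 2.2 Path orderings

Let $\Sigma$ be a finite signature with a total precedence $\prec$. We assume that its two least symbols are a constant $0$ and a unary functor $s$, with $0\prec s$. Fresh symbols can be added for this purpose, as in [15]. Each functor has lexicographic or multiset status. Terms that differ only in the order of the arguments of multiset functors are identified, and $T$ is the resulting set of ground terms. Variables have depth 0 and constants have depth 1.

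The *path ordering* [6] is defined by: $e(\bar z)<f(\bar t)$ if and only if

- **(i)** $e(\bar z)\le t_j$ for some $j$, or
- **(ii)** $z_i<f(\bar t)$ for all $i$, and either $e\prec f$, or $e=f$ and $\bar z<_f\bar t$.

Here $<_f$ compares tuples lexicographically, after sorting them in non-increasing order if $f$ has multiset status. Its non-strict version is $\le_f$.

The path ordering well-orders $T$, is strictly monotonic and has the subterm property. The least term is $0$, and $s(t)$ is the successor of $t$. All other terms are limits. The numerals $s^k(0)$ form an initial segment, which we identify with $\mathbb N$.

We use one more fact, called *positivity*: both $\bar z<_f\bar t$ and $\bar z\le_f\bar t$ can be expressed with $\wedge$ and $\vee$ from the comparisons $z_i<t_j$ and $z_i\le t_j$. For lexicographic status, $\bar z<_f\bar t$ is $\bigvee_j(z_j<t_j\wedge\bigwedge_{i<j}z_i\le t_i)$, and $\le_f$ has the further disjunct $\bigwedge_i z_i\le t_i$. For multiset status, note in addition that each entry of a sorted tuple is a maximum of minima of the original entries.

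As in [4], argument positions may be ignored. A *path ordering for $P$* also lists, for each functor and predicate, the positions that are kept. We erase the other functor positions and arrange the kept ones as listed, so that the terms of the program and its queries become terms over $\Sigma$. For an atom $A$, the tuple of its arguments at kept positions is $A^{in}$.

The ordering is *rigid* on $\mathit{Call}(P,S)$ if $A^{in}$ is ground for every $A$ in this set. For example, this holds if the program and queries are well-moded and only input positions of predicates are kept.

A term $t$ *embeds* in $t'$ if it embeds in an argument of $t'$, or if both have the same root and each $t_j$ embeds in $t'_j$. A sequence is *bad* if no member embeds in a later one. Kruskal's theorem [11] states that every bad sequence of ground terms over a finite signature is finite.

## 3 Acceptability with estimates

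**Definition 1.** A *$d$-estimate* is a formula $v<u$ or $v\le u$, where $u,v$ are terms over $\Sigma$ and $x_1,\dots,x_n$, and $v$ has depth at most $d$. A relation $R\subseteq T^n$ is *$d$-closed* if it is a union of intersections of relations defined by $d$-estimates. Infinite and empty unions and intersections are allowed.

Comparisons between two arguments, as used in [4], are 0-estimates. The union in Example 1 is 0-closed.

Write $\bar a\sqsubseteq_d\bar b$ if every $d$-estimate true of $\bar b$ is true of $\bar a$. The tuples below $\bar b$ are those satisfying all estimates true of $\bar b$. Hence the $d$-closed relations are exactly the sets that are downward closed for $\sqsubseteq_d$.

We abbreviate $\sqsubseteq_0$ to $\sqsubseteq$. By totality, $\bar a\sqsubseteq\bar b$ means that for all $i$ and all terms $u$,
$$u(\bar a)<a_i\Rightarrow u(\bar b)<b_i\qquad\text{and}\qquad u(\bar a)\le a_i\Rightarrow u(\bar b)\le b_i. \tag{$*$}$$
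This relation passes to subtuples. It implies $a_i\le b_i$, so every componentwise downward closed set is 0-closed.

Let $\bar a^+$ list the values at $\bar a$ of the finitely many terms of depth at most $d$. Then $\bar a\sqsubseteq_d\bar b$ if and only if $\bar a^+\sqsubseteq\bar b^+$.

A proof of termination will consist of an interargument relation $R_p$ for each predicate and, for $p\simeq q$, a relation $G_{p,q}$ saying when a $p$-atom is greater than a $q$-atom. We write $R(A)$ for $R_{\mathit{rel}(A)}$ applied to all arguments of $A$, and $G(A,B)$ for $G_{\mathit{rel}(A),\mathit{rel}(B)}(A^{in},B^{in})$.

**Definition 2.** $P$ is *$d$-acceptable* with respect to a path ordering if there are $d$-closed relations $R_p$ and $G_{p,q}$ such that the following hold, for every clause $H\leftarrow B_1,\dots,B_m$ and all values of the variables in $T$.

- **(A1)** $R(B_1),\dots,R(B_m)$ imply $R(H)$.
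- **(A2)** If $\mathit{rel}(B_i)\simeq\mathit{rel}(H)$, then $R(B_1),\dots,R(B_{i-1})$ imply $G(H,B_i)$.
- **(A3)** $G_{p,q}(\bar x,\bar y)$ and $G_{q,r}(\bar y,\bar z)$ imply $G_{p,r}(\bar x,\bar z)$.
- **(A4)** $G_{p,p}(\bar x,\bar y)$ is false if $x_i\le y_i$ for all $i$.

Condition (A1) is the test $T_P(M)\subseteq M$ of [4]. Conditions (A3) and (A4) are in the style of transition invariants [17]. The strict part of any weakly monotonic quasi-ordering on atoms satisfies them. Thus no particular way of comparing atoms, such as a lexicographic one, has to be chosen in advance.

**Theorem 2.** *If $P$ is $d$-acceptable with respect to a path ordering that is rigid on $\mathit{Call}(P,S)$, then $P$ LD-terminates for all queries in $S$.*

*Proof.* Order the atoms $A$ with ground $A^{in}$ by $G$. This relation is transitive by (A3). A finite product of well-orderings is a well-quasi-ordering. So an infinite descending chain would contain two atoms with the same predicate, the later one componentwise at least as large on the kept positions. This contradicts (A4).

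Now take $A,\theta,\sigma,B_i$ as in Theorem 1, and extend $\theta\sigma$ to a grounding substitution $\gamma$. The atoms $B_1\gamma,\dots,B_{i-1}\gamma$ lie in the least Herbrand model, so they satisfy $R$ by (A1). Hence $G(H\gamma,B_i\gamma)$ holds by (A2). Both $A$ and $B_i\theta\sigma$ are calls, so rigidity gives $(H\gamma)^{in}=A^{in}$ and $(B_i\gamma)^{in}=(B_i\theta\sigma)^{in}$. Theorem 1 applies to the reflexive closure of $G$. ∎

## 4 A procedure for deciding acceptability

A *constraint system* is a finite set of clauses
$$X_0(\bar t_0)\leftarrow X_1(\bar t_1),\dots,X_m(\bar t_m),\varphi .$$
The $X_i$ are unknown relations on $T$, the head may also be $\bot$, and $\varphi$ is an existential formula over $\Sigma$, $<$ and $=$. A *solution* is an interpretation of the unknowns that satisfies all ground instances. Conditions (A1)–(A4) form such a system.

**Theorem 3.** *Given a path ordering, a number $d$ and a constraint system, it is decidable whether the system has a $d$-closed solution. In particular, $d$-acceptability is decidable. In the positive case a finite description of a solution can be computed.*

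### 4.1 Comparing tuples

We start with a way of establishing $(*)$. Let $A\subseteq T$ be finite and closed under subterms. A map $h:A\to T$ is an *expansion* if, whenever $t=f(\bar t)\in A$ and $h(t)=g(\bar w)$,

- $h(t_j)<h(t)$ for all $j$, and
- either $f\prec g$, or $f=g$ and $h(\bar t)\le_f\bar w$.

The identity is an expansion. A pair $(z,x)$ of terms *respects* $h$ if, for all $t\in A$, $z<t$ implies $x<h(t)$ and $z\le t$ implies $x\le h(t)$.

**Lemma 1.** *Let $h$ be an expansion.*

*(a) If all pairs $(z_i,x_i)$ respect $h$, so does $(e(\bar z),e(\bar x))$ for any functor $e$.*

*(b) If $a_i\in A$ and $(a_i,h(a_i))$ respects $h$ for all $i$, then $\bar a\sqsubseteq h(\bar a)$.*

*Proof.* (a) Put $z=e(\bar z)$ and $x=e(\bar x)$. Let $z\le t=f(\bar t)\in A$ and $h(t)=g(\bar w)$. We use induction on $t$. If $z\le t_j$ for some $j$, then $x\le h(t_j)<h(t)$.

Otherwise $z=t$ or case (ii) applies. In both cases all $z_i<t$, and therefore all $x_i<h(t)$. Moreover $e\preceq f\preceq g$. If $e\prec g$, then $x<h(t)$ by (ii). If $e=f=g$, then $\bar z\le_f\bar t$, strictly if $z<t$. Positivity gives $\bar x\le_f h(\bar t)\le_f\bar w$, with the first inequality strict if $z<t$. So $x\le h(t)$, strictly if $z<t$.

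(b) By (a), $(u(\bar a),u(h(\bar a)))$ respects $h$ for every term $u$. This gives $(*)$. ∎

Given a tuple $\bar a$, write the arguments of multiset functors in sorted order. Label each subterm $t$ with its root and with the outcomes of comparing $t$ with $a_1,\dots,a_n$. Placing the labelled $a_i$ under a new root gives a term $\langle\bar a\rangle$ over a finite signature.

**Lemma 2.** *If $\langle\bar a\rangle$ embeds in $\langle\bar b\rangle$, then $\bar a\sqsubseteq\bar b$.*

*Proof.* Let $A$ be the set of subterms of $\bar a$. For $t=f(\bar t)\in A$, let $h(t)$ be the least subterm $f(\bar w)$ of $\bar b$ that has the label of $t$ and is such that each labelled $t_j$ embeds in the labelled $w_j$. The given embedding shows that such a subterm exists.

Since $t_j$ embeds in $w_j$, some subterm of $w_j$ is a candidate for $h(t_j)$. So $h(t_j)\le w_j$, and $h$ is an expansion. Equality of the labels shows that $h(a_i)=b_i$ and that $(a_i,b_i)$ respects $h$. Apply Lemma 1(b). ∎

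The next lemma shrinks assignments. Replacing values by successors is familiar from constraint solving [2, 15]. The additional property that we need is (c).

**Lemma 3.** *Let $W$ be a finite set of terms with variables, closed under subterms and containing $0$. For every ground assignment $\theta$ there is a ground assignment $\theta'$ such that*

*(a) each $w\theta'$, for $w\in W$, has depth at most $|W|$;*

*(b) $w\theta'<w'\theta'$ if and only if $w\theta<w'\theta$, for all $w,w'\in W$;*

*(c) $W\theta'\sqsubseteq W\theta$, where $W$ is read as a tuple.*

*Proof.* Let $0=b_1<\dots<b_m$ be the values in $W\theta$. Call $b_i$ *composite* if all its arguments are among these values, say $b_i=f(b_{j_1},\dots,b_{j_k})$ with $k\ge0$. In that case put $a_i=f(a_{j_1},\dots,a_{j_k})$. Otherwise put $a_i=s(a_{i-1})$. Then $a_i$ has depth at most $i$.

Suppose that $a_1<\dots<a_i$. These terms form a set closed under subterms, and $h:a_j\mapsto b_j$ is an expansion on it. This is immediate at composite $b_j$. At the others, $b_j>b_{j-1}$, so either the root of $b_j$ is above $s$, or $b_j=s(w)$ with $w\ge b_{j-1}$. Since $h$ is strictly increasing, all pairs $(a_j,b_j)$ with $j\le i$ respect $h$.

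If $b_{i+1}$ is composite, Lemma 1(a) shows that $(a_{i+1},b_{i+1})$ respects $h$. Then $a_{i+1}\le a_i$ would imply $b_{i+1}\le b_i$, so $a_{i+1}>a_i$. If $b_{i+1}$ is not composite, $a_{i+1}>a_i$ holds by definition. By induction, $a_1<\dots<a_m$, and Lemma 1(b) gives $\bar a\sqsubseteq\bar b$.

For variables $x\in W$, put $x\theta'=a_i$ when $x\theta=b_i$. Non-variable members of $W$ have composite values. So, by induction on $w$, $w\theta=b_i$ implies $w\theta'=a_i$. All three claims follow. ∎

In particular, existential sentences can be decided by a finite search.

### 4.2 Eliminating the infinite conjunction

Condition $(*)$ ranges over infinitely many terms $u$. We show that, for fixed $\bar a$, it is nevertheless an existential property of $\bar b$. Let $\mathit{Cl}_e(\bar p;q)$ state that $e(\bar x)<q$ whenever $x_i<p_i$ for all $i$.

**Lemma 4.** *One can compute an existential formula equivalent to $\mathit{Cl}_e(\bar p;q)$.*

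*Proof.* Let $D=\{\bar x\mid x_i<p_i\text{ for all }i\}$. If some $p_i$ is $0$, the statement is true. Otherwise $D$ is non-empty and directed in the componentwise ordering. We claim that $\mathit{Cl}_e(\bar p;q)$ then holds if and only if one of the following does.

1. There is $\bar x$ with $p_i=s(x_i)$ for all $i$ and $e(\bar x)<q$.
2. There is $q'=g(\bar w)\le q$ with all $p_i\le q'$, such that either $e\prec g$, or $e=g$ and $\bar x<_e\bar w$ for all $\bar x\in D$.

Both conditions are sufficient, by monotonicity and by (ii) respectively.

Conversely, assume $\mathit{Cl}_e(\bar p;q)$. If all $p_i$ are successors, the first condition holds. Otherwise $e(D)$ has no greatest element. Let $q'=g(\bar w)\le q$ be its least strict upper bound. The subterm property gives $p_i\le q'$. Each $w_j$ is exceeded by a member of $e(D)$. So for all sufficiently large $\bar x\in D$, the inequality $e(\bar x)<q'$ holds by (ii). By monotonicity this gives the second condition.

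It remains to remove the quantifier over $D$. If a directed set is the union of two downward closed subsets, it equals one of them. Hence this quantifier distributes over both $\wedge$ and $\vee$ in the positive formula for $\bar x<_e\bar w$. It turns $x_i<w_j$ into $p_i\le w_j$, and $x_i\le w_j$ into $p_i\le s(w_j)$. ∎

**Lemma 5.** *Given $\bar a$ and $d$, one can compute an existential formula defining $\{\bar b\mid\bar a\sqsubseteq_d\bar b\}$.*

*Proof.* By passing to $\bar a^+$ and $\bar b^+$ we may assume $d=0$. Let $A$ be the set of subterms of $\bar a$, and let $A'=A\cup s(A)$. We claim that $\bar a\sqsubseteq\bar b$ if and only if there is a map $r:A'\to T$ such that, for all $i$, all functors $e$, and all $c,\bar c$ in $A'$:

1. $a_i<c$ implies $b_i<r(c)$;
2. $r(a_i)\le b_i$ and $r(s(a_i))\le s(b_i)$;
3. $\mathit{Cl}_e(\bar c;c)$ implies $\mathit{Cl}_e(r(\bar c);r(c))$.

The premises do not involve $\bar b$ or $r$, and can be decided by Lemmas 3 and 4. So the claim and Lemma 4 yield the formula.

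Suppose $\bar a\sqsubseteq\bar b$. Let $r(c)$ be the least strict upper bound of $\{u(\bar b)\mid u(\bar a)<c\}$. It exists by $(*)$, since $c\le s(a_i)$ for some $i$. Item 1 is the case where $u$ is a variable, and item 2 is $(*)$. For item 3, assume $\mathit{Cl}_e(\bar c;c)$ and let $x_i<r(c_i)$. Choose $u_i$ with $u_i(\bar a)<c_i$ and $x_i\le u_i(\bar b)$. For $u=e(\bar u)$ we have $u(\bar a)<c$, and so $e(\bar x)\le u(\bar b)<r(c)$.

Conversely, let $r$ be given. We show by induction on $u$ that $u(\bar a)<c$ implies $u(\bar b)<r(c)$ for all $c\in A'$. Together with item 2, this gives $(*)$. For variables it is item 1.

Let $u=e(\bar u)$ and $z_i=u_i(\bar a)$, and assume $e(\bar z)<c$. Let $c_i$ be the least element of $A'$ greater than $z_i$. If $x_i<c_i$, then $(z_i,x_i)$ respects the identity on $A$. If this holds for all $i$, Lemma 1(a) gives $e(\bar x)<c$. Thus $\mathit{Cl}_e(\bar c;c)$ holds. By induction $u_i(\bar b)<r(c_i)$, and item 3 gives $u(\bar b)<r(c)$. ∎

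### 4.3 The procedure

A *demand* is a ground atom $X(\bar a)$ that a solution is asked to exclude. For a finite set $\mathcal D$ of demands, let $I_{\mathcal D}$ consist of the atoms $X(\bar b)$ for which there is no $X(\bar a)\in\mathcal D$ with $\bar a\sqsubseteq_d\bar b$. This is the largest $d$-closed interpretation disjoint from $\mathcal D$. We start with $\mathcal D=\emptyset$.

> **Solve**$(\mathcal D)$. If $I_{\mathcal D}$ is a solution, report $\mathcal D$. Otherwise, take one ground clause instance that $I_{\mathcal D}$ violates. For each atom $B=X_i(\bar b)$ in its body, call **Solve**$(\mathcal D\cup\{B\})$. Fail if there is no such atom, or if all these calls fail.

*Proof of Theorem 3.* We show that each step is effective, that the procedure stops, and that it is complete.

*Effectiveness.* Membership in $I_{\mathcal D}$ is decidable by Lemmas 3 and 5. Consider a clause. By Lemma 5, the statement that $\varphi$ holds and the head is not in $I_{\mathcal D}$ is an existential formula $\psi$. Let $W$ be the closure under subterms of $0$, the terms of $\psi$, and the terms in $\bar t_1^{\,+},\dots,\bar t_m^{\,+}$.

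Suppose the clause is violated, and let $\theta$ give the violating values together with witnesses for $\psi$. Take $\theta'$ from Lemma 3. By (b), it still satisfies $\psi$. By (c), $\bar t_i\theta'\sqsubseteq_d\bar t_i\theta$ for $i\ge1$, so the body atoms remain in $I_{\mathcal D}$. It therefore suffices to try values of depth at most $|W|$. This takes time elementary in the sizes of the input and of $\mathcal D$.

*Termination.* Each new demand belongs to the current $I_{\mathcal D}$. Encode a demand $X(\bar b)$ as $\langle\bar b^+\rangle$, using $X$ as the new root. By Lemma 2, the demands along a branch give a bad sequence. So every branch is finite by Kruskal's theorem, and the search tree is finite by König's lemma.

*Completeness.* Let $I$ be a $d$-closed solution disjoint from $\mathcal D$, so that $I\subseteq I_{\mathcal D}$. The head of a violated instance is not in $I$. Hence one of its body atoms $B$ is not in $I$, and $I$ is disjoint from $\mathcal D\cup\{B\}$. The branch that always chooses such a $B$ cannot end in failure. Since it is finite, it ends with a solution. ∎

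**Example 2.** A single demand can describe an infinite union. Take the signature of Example 1, $d=0$, and the demand $X(s(0),f(0))$. The terms whose value at this pair is below $f(0)$ are $s^k(0)$ and $s^k(x_1)$. From $(*)$ we find that $X(y,z)\in I_{\mathcal D}$ if and only if $y=0$ or $z\le s^k(y)$ for some $k$. □

Over a given set of symbols there are finitely many precedences, statuses and lists of kept positions. The search for these can therefore be included in the procedure.

## 5 The complexity of acceptability

### 5.1 The complexity class

For $n\ge3$, let $T_n$ be the set of ground terms over $0\prec s\prec f$, where $f$ is $n$-ary and lexicographic. Let $\Lambda(n)$ be the greatest $L$ for which there is a sequence
$$a_0>a_1>\dots>a_L\quad\text{in }T_n\text{ with }\ \mathrm{depth}(a_i)\le n+i .$$
It is finite by König's lemma. The numerals show that $\Lambda(n)\ge n-1$, and padding with arguments $0$ shows that $\Lambda$ is monotonic.

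Following the pattern of [20], let $\mathbf V$ be the class of problems decidable in time $\Lambda(g(n))$ for some primitive recursive $g$. The order types of the $T_n$ are cofinal in the small Veblen ordinal (see [7, 18]), which explains the name. The proofs below do not use this fact.

**Theorem 4.** *For every fixed $d\ge0$, deciding whether a given program is $d$-acceptable with respect to a given path ordering is complete for $\mathbf V$ under primitive recursive reductions.*

*The lower bound also holds for every sound termination test that always halts and accepts all programs that are 0-acceptable with respect to a path ordering rigid on their calls.*

We first show that the linear depth bound in the definition of $\Lambda$ is inessential. The argument is Friedman's slowing-down technique [23].

**Lemma 6.** *Let $g$ be primitive recursive and increasing, with $g(m)>m$. There is a constant $c$ with the following property. Let $n\ge3$, and let $a_0>\dots>a_L$ in a lexicographic path ordering with at most $n$ symbols, all of arity at most $n$. If $\mathrm{depth}(a_i)\le g^i(n)$ for all $i$, then $g^{L+1}(n)\le\Lambda(cn)$. In particular, $g(\Lambda(n))\le\Lambda(cn)$.*

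*Proof.* Let $F_0(m)=m+1$ and $F_{r+1}(m)=F_r^{m+1}(m)$. For all $r$ and $m$ there is a lexicographically descending sequence $\bar c_0,\bar c_1,\dots$ of $F_r(m)-m$ tuples in $\mathbb N^r$, where the entries of $\bar c_j$ are at most $m+j$. For $r=0$, take the empty tuple. For $r+1$, concatenate the sequences for $r$ and $F_r^i(m)$, prefixed with $m-i$, for $i=0,\dots,m$. As $g$ is primitive recursive, we can fix $r$ with $F_r(m)-m>g(m)$ for all $m\ge3$. Put $c=r+3$.

Number the symbols from 0 in order of precedence, and translate terms into $T_{cn}$ by
$$e(\bar t)^\sharp=f(\#e,\bar t^{\,\sharp},0,\dots,0).$$
By induction on (i) and (ii), this translation preserves $<$. It adds at most $n$ to the depth, and its values are below $f(n,0,\dots,0)$.

Replace $a_i$ by the block of terms $f(n,a_i^\sharp,\bar c_j,0,\dots,0)$, where $\bar c_j$ runs through the sequence for $m=g^i(n)$. The resulting sequence descends by (ii). Block $i$ has more than $g^{i+1}(n)$ members, and its $j$th member has depth at most $g^i(n)+n+j+2$. For $i\ge1$, block $i$ starts after position $g^i(n)$. So the depth of each member is at most $cn$ plus its position, which proves the first claim.

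For the second, take a sequence that attains $\Lambda(n)$. ∎

### 5.2 The upper bound

The next lemma turns bad sequences into descending ones. Its proof is a version of the known ordinal analysis of Kruskal's theorem [18, 24]. We include it to obtain a bound that is uniform in the signature.

**Lemma 7.** *For every primitive recursive $g$ there is a primitive recursive $g'$ with the following property. If $t_0,\dots,t_L$ is a bad sequence over at most $n$ symbols of arity at most $n$, and $t_i$ has size at most $g^i(n)$, then $L\le\Lambda(g'(n))$.*

*Proof.* Define a *grammar* $X$, inductively, as a finite list of productions $e(Z_1,\dots,Z_k)$, where each $Z_i$ is a grammar or the symbol $\bullet$. The symbol $\bullet$ stands for $X$ itself. The language $\mathcal L(X)$ is the least set containing $e(\bar u)$ whenever $e(\bar Z)$ is a production and all $u_i\in\mathcal L(Z_i)$. Write $t\trianglelefteq X$ if $t$ embeds in a member of $\mathcal L(X)$.

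For $t=e(t'_1,\dots,t'_k)$ we define a grammar $X/t$. It is $X$ unless $t\trianglelefteq X$. If $t\trianglelefteq X$, it is obtained as follows.

- In every production, each grammar argument $Z$ is replaced by $Z/t$, and each $\bullet$ is kept.
- Each production $e(\bar Z)$ with $t'_i\trianglelefteq Z_i$ for all $i$ is, in addition, *split* into $k$ copies. In the $i$th copy, the $i$th argument is $Z_i/t'_i$ instead. In this step $Z_i=\bullet$ is read as $X$.

If $u\in\mathcal L(X)$ and $t$ does not embed in $u$, then $u\in\mathcal L(X/t)$. This follows by induction on $u$: the term $t$ embeds in no argument $u_i$, and if the roots agree, some $t'_i$ does not embed in $u_i$.

We measure grammars in the lexicographic path ordering with $0\prec s\prec\mathit{cons}\prec\Theta$. For a finite multiset $M$ of terms, let $[M]$ be its list in non-increasing order, built from $\mathit{cons}$ and $0$. If $M$ is below $M'$ in the multiset ordering, then $[M]<[M']$. To see this, remove the common prefix and apply (ii) to the suffixes of the remaining list for $M$, shortest first.

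For a production $\pi$, let $\nu(\pi)$ be the sorted list of the terms $\mu(Z)$, for its grammar arguments $Z$. Let
$$\mu(X)=\Theta(c_n,\dots,c_0),$$
where $c_r$ is the sorted list of the $\nu(\pi)$ for the productions with $r$ occurrences of $\bullet$.

We claim that $t\trianglelefteq X$ implies $\mu(X/t)<\mu(X)$, and use induction on the size of $t$ plus the nesting depth of $X$. Call a production *affected* if it is split or has a grammar argument $Z$ with $t\trianglelefteq Z$. The root production of a smallest member of $\mathcal L(X)$ in which $t$ embeds is affected. Unaffected productions do not change. By induction, an affected production is replaced by productions that have fewer occurrences of $\bullet$, or equally many and a smaller $\nu$.

Take the greatest $r$ for which a production with $r$ occurrences of $\bullet$ is affected. Then $c_r$ decreases and $c_n,\dots,c_{r+1}$ do not change. All the new lists are built with $\mathit{cons}$ and $0$ from terms that, by induction and the subterm property, are below $\mu(X)$. The claim follows from (ii).

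Let $X_0$ have the productions $e(\bullet,\dots,\bullet)$ for all symbols $e$, and let $X_{i+1}=X_i/t_i$. Since the sequence is bad, $t_i\in\mathcal L(X_i)$. Hence $\mu(X_0)>\dots>\mu(X_L)$.

The recursion defining $X/t$ involves only subgrammars of $X$ and subterms of $t$, so the size of $X/t$ is elementary in their sizes. Thus $\mathrm{depth}(\mu(X_i))\le g_1^i(g_1(n))$ for a sufficiently large primitive recursive $g_1$. Apply Lemma 6 with $g_1(n)$ in place of $n$. ∎

*Proof of Theorem 4, upper bound.* Consider an input of size $n$. Each step of **Solve** takes elementary time. So there are an elementary $g$ and a number $n'$, elementary in $n$, such that the encoded demands along any branch satisfy the hypotheses of Lemma 7 for $g$ and $n'$. The height of the search tree is therefore at most $\Lambda(g'(n'))+1$.

The total running time is bounded by a primitive recursive function of this height and $n'$. By Lemma 6, it is bounded by $\Lambda(g''(n))$ for a primitive recursive $g''$. ∎

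### 5.3 The lower bound

We construct a system over $T_n$ in which $\bot$ can be derived from a sufficiently large supply of tokens, but which has a 0-closed solution when fewer than $\Lambda(n)$ tokens are supplied. Running a long descent backwards is an idea from lower bounds for lossy counter machines [22]. Here it has to be carried out on terms, using only information that estimates can retain.

For $y=f(y_1,\dots,y_n)$, let $y[j\leftarrow w]$ be $y$ with its $j$th argument replaced by $w$. With $\bar y$ and $x$ as parameters, put
$$O_0(z)=s(z),\qquad O_j(z)=f(y_1,\dots,y_{j-1},x,z,0,\dots,0)\quad(1\le j<n).$$
For $0\le j<n$, let $\mathit{base}_j(\bar y,z)$ be the conjunction of:

- $y_i=0$ for $j<i<n$;
- $y_i\le z$ for all $i$;
- $y[n\leftarrow w]\le z$ for all $w<y_n$.

The last condition is $\mathit{Cl}_f(s(y_1),\dots,s(y_{n-1}),y_n;s(z))$, so $\mathit{base}_j$ is existential by Lemma 4.

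**Lemma 8.** *Let $\gamma<y=f(\bar y)$ in $T_n$.*

*(a) If $y_n<y[n\leftarrow x]\le\gamma$, then $\gamma$ has a subterm $\gamma'\ge x$ with $y[n\leftarrow\gamma']\le\gamma$.*

*(b) If $\mathit{base}_j(\bar y,z)$ holds, $O_j^m(z)\le\gamma$ and $\mathrm{depth}(\gamma)\le m$, then $j\ge1$ and $\gamma$ has a subterm $\gamma'>x$ with $y[j\leftarrow\gamma']\le\gamma$.*

*Proof.* (a) Let $\delta$ be a minimal subterm of $\gamma$ with $\delta\ge y[n\leftarrow x]$. Its arguments are below $y[n\leftarrow x]$. By (ii), $\delta=f(\bar\delta)$ with $\bar\delta\ge_f(y_1,\dots,y_{n-1},x)$. Also $y_i<\delta<y$ for all $i$, so $\bar\delta<_f\bar y$ by (ii). Hence $\delta=y[n\leftarrow\delta_n]$ with $\delta_n\ge x$. Take $\gamma'=\delta_n$.

(b) Let $\delta$ be a minimal subterm of $\gamma$ with $\delta\ge O_j^{\mathrm{depth}(\delta)}(z)$. The term $\gamma$ itself satisfies this inequality. Put $z'=O_j^{\mathrm{depth}(\delta)-1}(z)$. By minimality the arguments of $\delta$ are below $z'$, whereas $\delta\ge O_j(z')>z'\ge z$. So $\delta$ is neither $0$ nor a successor, and $\delta=f(\bar\delta)$. Since $y_i\le z<\delta<y$ for all $i$, we again have $\bar\delta<_f\bar y$.

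If $j\ge1$, then (ii) also gives $\bar\delta\ge_f(y_1,\dots,y_{j-1},x,z',0,\dots,0)$. As $\delta_{j+1}<z'$, it follows that $\delta_i=y_i$ for $i<j$ and that $x<\delta_j\le y_j$.

Now let $j\ge0$, and suppose that $(\delta_{j+1},\dots,\delta_n)$ is lexicographically below $(y_{j+1},\dots,y_n)=(0,\dots,0,y_n)$. Then $\delta_n<y_n$ and $\delta\le y[n\leftarrow\delta_n]\le z$, a contradiction. So the tail of $\bar\delta$ is lexicographically at least that of $\bar y$.

For $j=0$ this contradicts $\bar\delta<_f\bar y$. For $j\ge1$ it gives $y[j\leftarrow\delta_j]\le\delta\le\gamma$, because all arguments of $y[j\leftarrow\delta_j]$ are below $\delta$. Take $\gamma'=\delta_j$. ∎

Let $\tau$ be the greatest term of depth at most $n$ in $T_n$, and let $y_0$ stand for $0$. The system $\Gamma_n$ has the following clauses, for $0\le j<n$.

$$
\begin{array}{ll}
(1)& \mathit{climb}(0,N)\leftarrow \mathit{budget}(N)\\
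(2)& \mathit{down}(b,b,s(x),N)\leftarrow \mathit{climb}(x,s(N))\\
(3)& \mathit{climb}(b,N)\leftarrow \mathit{down}(b,y,z,N),\ y\le z\\
(4)& \mathit{down}(b,y_n,x,N)\leftarrow \mathit{down}(b,f(\bar y),z,N),\ y_n<f(y_1,\dots,y_{n-1},x)\le z\\
(5)& \mathit{iter}_j(b,\bar y,x,z,0,N)\leftarrow \mathit{down}(b,f(\bar y),z,N)\\
(6)& \mathit{iter}_j(b,\bar y,x,z',s(I),N)\leftarrow \mathit{iter}_j(b,\bar y,x,z,I,N),\ O_j(z')\le z\\
(7)& \mathit{down}(b,y_j,s(x),N)\leftarrow \mathit{iter}_j(b,\bar y,x,z,I,N),\ s^{n+1}(N)\le I,\ \mathit{base}_j(\bar y,z)\\
(8)& \bot\leftarrow \mathit{climb}(x,N),\ \tau\le x
\end{array}
$$

Intuitively, one token pays for a step from $x$ to a guessed term $b$. The step is completed after a walk down one path of $b$ has confirmed that no term of small depth lies strictly between them. During the walk, a 0-closed relation can retain the estimate $b\le C(y)$, where $C$ is the part of $b$ already passed. This is where right-hand sides of unbounded size are used.

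**Lemma 9.** *(a) If $\mathit{budget}$ contains all numerals, then $\bot$ is derivable in $\Gamma_n$.*

*(b) If $\mathit{budget}$ contains only numerals below $\Lambda(n)$, then the other unknowns have a 0-closed interpretation that satisfies $\Gamma_n$.*

*Proof.* (a) Fix a numeral $N$. We claim that for each $y>0$ there is $y^-<y$ such that $\mathit{climb}(b,N)$ is derivable from $\mathit{down}(b,y,z,N)$, for all $b$ and all $z>y^-$. We use structural induction on $y$.

- Let $y=s(w)$. Take $y^-=w$ and use (3).
- Let $y=f(\bar y)$, where $y_n$ is a limit and $y_n<y[n\leftarrow w]$ for some $w<y_n$. We may increase $w$ so that $y_n^-<w<y_n$. Take $y^-=y[n\leftarrow w]$. Clause (4) gives $\mathit{down}(b,y_n,w,N)$, and the induction hypothesis applies.
- Let $y=f(\bar y)$ be any other term. Let $j<n$ be the greatest index with $y_j\ne0$, or $0$ if there is none. Let $z_0$ be the maximum of the $y_i$ and, if $y_n=s(w)$, of $y[n\leftarrow w]$. Then $z_0<y$ and $\mathit{base}_j(\bar y,z_0)$ holds. Use the parameter $x=y_j^-$, or $x=0$ if $j=0$. By (ii), $O_j$ maps terms below $y$ to terms below $y$. Take $y^-=O_j^{N+n+1}(z_0)$. Clause (5), then (6) used $N+n+1$ times, and then (7) give $\mathit{down}(b,y_j,s(x),N)$. Conclude by induction, or by (3) if $j=0$.

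Put $x_0=\tau$. As long as $x_N>0$, let $x_{N+1}=x_N^-$, computed for the numeral $N$. This sequence descends, so $x_K=0$ for some $K$. Clause (1) gives $\mathit{climb}(x_K,K)$. By (2) with $b=x_N$ and the claim, $\mathit{climb}(x_{N+1},N+1)$ yields $\mathit{climb}(x_N,N)$. We reach $\mathit{climb}(\tau,0)$, and then $\bot$ by (8).

(b) Let $L=\Lambda(n)$, and let $a_0>\dots>a_L$ be a sequence attaining it. Let $\mathit{climb}(x,N)$ hold if $N<L$ and $x<a_N$.

Let $\mathit{down}(b,y,z,N)$ hold if $N<L$ and, for every $i\le N$, one of the following is true:

- **(α)** $b\le a_{i+1}$;
- **(β)** there are a ground term $\gamma$ of depth at most $n+i+1$ and a term $C$ in one variable such that
$$z\le\gamma,\qquad b\le C(y),\qquad C(\gamma)\le a_{i+1}.$$

Define $\mathit{iter}_j(b,\bar y,x,z,I,N)$ in the same way, with $y=f(\bar y)$, and with $z\le\gamma$ replaced by "$I\le m$ and $O_j^m(z)\le\gamma$ for some $m\in\mathbb N$".

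These relations are built by unions and intersections from componentwise downward closed sets and the 0-estimates $b\le C(y)$ and $b\le C(f(\bar y))$. The quantification over $i\le N$ is the intersection, over $i<L$, of "$N<i$ or (α) or (β)". So the relations are 0-closed.

Clause (1) holds because $a_N>0$ for $N<L$, and clause (8) holds because $a_0\le\tau$. For (2), take $\gamma=a_{i+1}$ and let $C$ be the variable. Then $s(x)\le a_{N+1}\le\gamma$.

For the remaining clauses, note that (β) with $y\le\gamma$ implies (α), by monotonicity of $C$. In clause (3) this gives (α) for $i=N$, so $b\le a_{N+1}<a_N$.

Clauses (4)–(7) preserve (α). Clause (5) preserves (β) with $m=0$, and clause (6) does so with $m+1$ in place of $m$.

In (4) and (7) we may thus assume (β) with $\gamma<y$. Lemma 8(a) applies to (4), where we put $j=n$. Lemma 8(b) applies to (7), since $m\ge N+n+1\ge\mathrm{depth}(\gamma)$. In both cases the subterm $\gamma'$ and the term $C'(w)=C(y[j\leftarrow w])$ witness (β) for the head. Indeed, $b\le C(y)=C'(y_j)$ and $C'(\gamma')\le C(\gamma)\le a_{i+1}$. ∎

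Next we turn constraint systems into programs.

**Lemma 10.** *Let $S=\{\mathit{main}(t)\mid t\text{ ground}\}$. From a constraint system $\Gamma$ over $T_n$ one can compute, primitive recursively, a program $P$ and a path ordering rigid on $\mathit{Call}(P,S)$ such that:*

*(a) if $\Gamma$ has a $d$-closed solution, then $P$ is $d$-acceptable;*

*(b) if $\bot$ is derivable in $\Gamma$, then some query in $S$ does not LD-terminate.*

*Proof.* Using totality and splitting clauses, write every constraint as a conjunction of comparisons $<$ and $\le$. Its existential variables become variables of the clause. Treat $<$ and $\le$ as predicates, defined by Horn clauses that transcribe (i) and (ii), together with $X\le X$ and $X\le Y\leftarrow X<Y$. The least model of these clauses is the path ordering, and it is 0-closed.

Replace $\bot$ by a predicate $\mathit{bad}$. Give every predicate a new first argument, which is $s(F)$ in clause heads and $F$ in bodies, for a fresh variable $F$. Finally add
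$$\mathit{main}(F)\leftarrow \mathit{bad}(F),\ \mathit{main}(F).$$
Keep all functor positions, and only the first position of each predicate. This position is ground in every call.

For (a), use the given solution and the two comparisons as interargument relations, disregarding the first argument. Put $R_{\mathit{bad}}=R_{\mathit{main}}=\emptyset$, and let every $G_{p,q}$ be $\{(x,y)\mid y<x\}$.

For (b), $\mathit{bad}(m)$ succeeds for a sufficiently large numeral $m$. So $\mathit{main}(m)$ has an infinite LD-derivation. ∎

*Proof of Theorem 4, lower bound.* Let $M$ be a deterministic counter machine that starts in state $q_0$ with empty counters. Following a standard construction for lossy machines [12], we run it with a reserve $r$ of tokens, and restart with one more token whenever the reserve is insufficient.

There is an unknown $q(\bar c,r)$ for each state $q$. Increments, decrements and successful zero tests of a counter $c_i$ give, respectively, the clauses
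$$
\begin{array}{l}
q'(\dots s(c_i)\dots,r)\leftarrow q(\bar c,s(r)),\qquad \mathit{back}(\bar c,0)\leftarrow q(\bar c,0);\\
q'(\bar c,s(r))\leftarrow q(\dots s(c_i)\dots,r);\\
q'(\dots0\dots,r)\leftarrow q(\dots0\dots,r).
\end{array}
$$
We add the fact $q_0(\bar0,0)$ and, for all $i$, the clauses
$$
\begin{array}{l}
\mathit{back}(\bar c,s(r))\leftarrow \mathit{back}(\dots s(c_i)\dots,r),\\
q_0(\bar0,s(r))\leftarrow \mathit{back}(\bar0,r),\qquad \mathit{budget}(r)\leftarrow q_0(\bar0,r).
\end{array}
$$

If the counters are unbounded on the run of $M$, every reserve is eventually insufficient. Then $\mathit{budget}(N)$ is derivable for all numerals $N$.

Suppose instead that the sum of the counters never exceeds $B$. Take all state atoms and $\mathit{back}$-atoms whose arguments are numerals with sum below $B$. Add the configurations of the run, with the reserve that makes the sum equal to $B$, and put $\mathit{budget}=\{0,\dots,B\}$. This interpretation is componentwise downward closed. It satisfies the clauses, because the run never increments when its counters sum to $B$.

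Now take a problem decidable in time $\Lambda(g(|w|))$ on input $w$, where we may assume $g(m)\ge m+3$. Build a machine $M_w$ that generates $w$ and simulates the decision algorithm. It halts on acceptance, and increments a counter forever on rejection. On acceptance, the sum of its counters is bounded by an elementary function of $\Lambda(g(|w|))$. By Lemma 6, this is below $\Lambda(n)$ for $n=c\cdot g(|w|)$, with $c$ independent of $w$.

Apply Lemma 10 to the union of $\Gamma_n$ and the clauses for $M_w$. By Lemma 9, if $w$ is accepted, the program is 0-acceptable, and hence $d$-acceptable. If $w$ is rejected, the program does not terminate for some query in $S$, and by Theorem 2 it is not $d$-acceptable. This proves both lower bounds. ∎

**Corollary 1.** *For no $d$ can $d$-acceptability be decided within a time bound that is provably total in Peano arithmetic.*

*Proof.* By [9], a provably total function of $n$ is bounded by an elementary function of $n$ and the length of a descending sequence of ordinals below $\varepsilon_0$, whose $i$th member is elementary in $n$ and $i$. Written as nested sorted lists, as in the proof of Lemma 7, the Cantor normal forms of these ordinals descend in a lexicographic path ordering. So, by Lemma 6, $\mathbf V$ contains every problem decidable in provably total time.

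Suppose a $\mathbf V$-hard problem had such a time bound. Composing with Ackermann's function would give a single provably total bound that suffices, on long inputs, for every problem in $\mathbf V$. This contradicts the time hierarchy theorem. ∎

### 5.4 Dropping the depth bound

The bound on the smaller side of an estimate cannot be removed from Theorem 3.

**Theorem 5.** *It is undecidable whether a given program is $d$-acceptable for some $d$ with respect to a given path ordering.*

*Proof.* Describe the reachable configurations of a deterministic counter machine by clauses over $T_3$, without a reserve, and add $\bot\leftarrow q_{\mathit{reject}}(\bar c)$.

If the machine halts and accepts, its finitely many configurations form a solution. This solution is $d$-closed for large $d$, since $x=a$ is the conjunction of $x\le a$ and $a\le x$. If the machine halts and rejects, $\bot$ is derivable.

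By Lemma 10 and Theorem 2, a decision procedure would separate these two sets of machines. They are recursively inseparable. ∎

## 6 Further examples

Small values of $d$ already cover familiar arguments. The proof for repeated derivatives in [4] uses a recursive path ordering and comparisons of two arguments, so that program is 0-acceptable. The next program is used in [4] to show that such comparisons can be weaker than arithmetic on norms.

**Example 3.**
$$
\begin{array}{l}
\mathit{conf}(X)\leftarrow \mathit{delete}_2(X,Z),\ \mathit{delete}(U,Y,Z),\ \mathit{conf}(Y).\\
\mathit{delete}_2(X,Y)\leftarrow \mathit{delete}(U,X,Z),\ \mathit{delete}(V,Z,Y).\\
\mathit{delete}(X,[X|T],T).\\
\mathit{delete}(X,[H|T],[H|T_1])\leftarrow \mathit{delete}(X,T,T_1).
\end{array}
$$
Consider the queries $\mathit{conf}(t)$, where $t$ is a nil-terminated list. Make one copy of $\mathit{delete}$ for each of its two calling modes, and keep the input list position of each predicate. Ignore list elements, so that $[H|T]$ becomes $c(T)$. The ordering is then rigid on the calls.

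For both copies of $\mathit{delete}(u,l,r)$ take the relation $l\le c(r)\wedge c(r)\le l$. For $\mathit{delete}_2(x,y)$ take $c(y)<x$, and for $\mathit{conf}$ take all of $T$. These relations satisfy (A1). Let $G$ compare the kept arguments. In the first clause we obtain $Y=c(Z)<X$, and the decreases for $\mathit{delete}$ follow from the subterm property. So the program is 1-acceptable. □

Depth 1 also covers the classical transformation of well-moded programs, as recalled in [21], when its rules are oriented by a path ordering. Write atoms as $p(\bar s,\bar t)$, with inputs $\bar s$ and outputs $\bar t$. A fact gives the rule $p^{in}(\bar s)\to p^{out}(\bar t)$. A clause $p(\bar s,\bar t)\leftarrow p_1(\bar s_1,\bar t_1),\dots,p_m(\bar s_m,\bar t_m)$ gives the rules
$$
\begin{array}{l}
p^{in}(\bar s)\to u_1(p_1^{in}(\bar s_1),V_1),\\
u_i(p_i^{out}(\bar t_i),V_i)\to u_{i+1}(p_{i+1}^{in}(\bar s_{i+1}),V_{i+1})\qquad(1\le i<m),\\
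u_m(p_m^{out}(\bar t_m),V_m)\to p^{out}(\bar t).
\end{array}
$$
The $u_i$ are fresh functors, and $V_i$ lists the variables of $\bar s,\bar t_1,\dots,\bar t_{i-1}$.

**Proposition 1.** *Suppose a path ordering makes all ground instances of these rules decreasing. Then $P$ is 1-acceptable with respect to it, when all functor positions and the input positions of predicates are kept.*

*Proof.* Define $R_p$ by $p^{out}(\bar y)<p^{in}(\bar x)$, and $G_{p,q}$ by $q^{in}(\bar y)<p^{in}(\bar x)$. Transitivity and monotonicity give (A3) and (A4).

If the first $i-1$ body atoms of a ground clause instance satisfy $R$, then
$$p^{in}(\bar s)>u_1(p_1^{in}(\bar s_1),V_1)>u_1(p_1^{out}(\bar t_1),V_1)>\dots>u_i(p_i^{in}(\bar s_i),V_i)>p_i^{in}(\bar s_i).$$
This is (A2). If all body atoms satisfy $R$, the chain of $u_i$-terms continues down to $p^{out}(\bar t)$, which gives (A1). ∎

## 7 Conclusion

We have shown that the demand-driven methodology of [4] can be made into a decision procedure for total path orderings, once the depth of the smaller side of each comparison is bounded. The procedure finds the interargument relations and the ordering on atoms together. Rigidity on the calls remains a separate condition, to be established by modes or types.

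Unlike the template-based methods of [5, 14], the procedure searches an infinite family of shapes, and its failure shows that no proof in that family exists. Theorem 4 gives the price of this completeness. The enormous bound obtained from Kruskal's theorem is matched by a lower bound for every sound analyser that always halts and is at least as strong. Theorem 5 shows that the depth bound is needed.

The lower bound uses functors of growing arity and programs built for the purpose, so it says little about typical inputs. The procedure has not been implemented. Its behaviour in practice, its exact complexity over a fixed signature, and its extension to precedences that identify distinct functors are left for future work.
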